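# Forks That Resist Pruning: The Worst-Case Cost of Piecewise Affine Many-to-One Mappings for Lipschitz CycleCVAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

CycleCVAE uses a Gaussian latent variable to turn a many-to-one mapping $x\mapsto y$ into an implicit bijection. For affine data whose discarded factor has dimension $k$, Guo et al. showed that $k$ latent coordinates suffice and that all others are pruned. We determine what becomes of this conclusion, in the worst case, when the data are piecewise affine, $y$ has dimension $m$, and the networks obey a fixed, sufficiently large Lipschitz bound. Then $m+2k+1$ latent coordinates are needed. With input-independent diagonal encoder variances, as in the original analysis, the worst-case optimal loss as the decoder variance $\gamma$ tends to zero is, apart from a model-independent normalization,

$$\Big(k+\frac23+\frac24+\dots+\frac2{m+k+2}\Big)\log\frac1\gamma+\log\log\frac1\gamma+O(1).$$

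On the extremal data, every model within $O(1)$ of the optimum has $k$ posterior variances of order $\gamma$, followed by variances of orders $\gamma^{2/3},\gamma^{2/4},\dots,\gamma^{2/(m+k+2)}$ and $1/\log(1/\gamma)$. These further coordinates are neither active nor inactive in the usual sense. We also find the exact leading-order tradeoff for input-dependent variances. The affine coefficient $k$ returns only when the encoder standard deviations may vary across inputs by a factor $\gamma^{-1/3+o(1)}$ or more.

## 1 Introduction

Suppose that $x=h_{gt}(y,u)$ is produced from a content variable $y\in\mathbb R^m$ and an unobserved factor $u\in\mathbb R^k$, and that $y$ is a function of $x$. A deterministic cycle $x\to\hat y\to\hat x$ loses $u$. The CycleCVAE of Guo et al. (2021) repairs the cycle with a conditional variational autoencoder (CVAE), whose latent variable $z\in\mathbb R^r$ carries the missing information.

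One attraction of this design is that $k$ need not be known. For affine data and affine networks, under a distributional constraint on $\hat y$ and a rigidity assumption on the data, Guo et al. prove that any $r\ge k$ works. As the decoder variance $\gamma$ tends to zero, exactly $k$ coordinates acquire posterior variance of order $\gamma$, and the others revert to the prior. The cost is $k\log(1/\gamma)+O(1)$. They suggest that similar behavior should persist more broadly, and Zheng et al. (2022) prove a corresponding count for nonlinear CVAEs on manifolds with a global chart.

We ask how far the conclusion extends to the next simplest ground truth, a piecewise affine $h_{gt}$. Different affine pieces can now meet over the same value of $y$. A Lipschitz encoder needs additional coordinates to tell the pieces apart, and these coordinates must be precise enough to do so close to where the pieces meet. The question is how many are needed and how precise each must be.

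Section 3 sets up the data model and a class of CycleCVAEs with bounded Lipschitz constants and diagonal Gaussian encoders. Section 4 gives an upper bound for every piecewise affine model and, for all $m,k\ge1$, an example with a matching lower bound. The bounds agree up to $O(1)$ when each encoder variance varies across inputs by at most a constant factor, and up to $O(\log\log(1/\gamma))$ in general. The lower bound permits any Lipschitz forward map, while the upper bound uses the true forward map and a linear encoder mean. Proofs are in the supplementary materials.

## 2 Related Work

**Pruning in variational autoencoders.** Dai et al. (2018) and Lucas et al. (2019) analyze affine decoders, and Dai and Wipf (2019) treat manifold data. Zheng et al. (2022) show, for data on a manifold diffeomorphic to Euclidean space, that optimal VAEs have as many active coordinates as the manifold has dimensions. They also show that conditioning subtracts the dimensions determined by the conditioning variable. Koehler et al. (2022) show that a nonlinear VAE can drive its loss to $-\infty$ while learning too large a manifold.

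The closest work is that of Lu et al. (2025) on unions of manifolds. They show that ordinary VAEs can fail to match the dimensions of the individual manifolds, and they propose a modified objective that does match them. Like Zheng et al., they describe a coordinate as either active, with variance $O(\gamma)$, or inactive, with variance near one. We are not aware of an earlier result that forces intermediate powers of $\gamma$ at the optimum or that determines the resulting loss.

**Topological obstructions.** Batson et al. (2021) study obstructions to exact autoencoding. Kvalheim and Sontag (2024) prove that, on disjoint unions of compact manifolds, these obstructions cost arbitrarily little mean squared error when no Lipschitz bound is imposed. Courts and Kvinge (2022) model many-to-one maps by local trivializations, and Martinez et al. (2026) use mixtures of VAEs for stratified data.

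The integer $m+2k+1$ is classical. It is the general position bound for lifting a map with $k$-dimensional fibers over an $m$-dimensional base to an embedding (see Tuncali and Valov, 2004). Our example contains the complex of van Kampen (1933) and Flores (1933), and we reuse the Borsuk–Ulam proof that it does not embed (see Matoušek, 2003). Our two-point estimate is in the spirit of Ziv and Zakai (1969). The new contributions are the precision required of each coordinate, a decoder that attains all these precisions at once, and the resulting formula for the loss.

## 3 Model Development

Throughout, $m,k\ge1$, and

$$d=m+k,\qquad N=m+2k+1,\qquad \ell=\log(1/\gamma).$$

We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. Polytopes are compact and convex.

### 3.1 Piecewise Affine Ground Truth

**Definition 1 (Piecewise Affine Surjective Model).** Let $y\in[0,1]^m$ and $u\in[0,1]^k$ be independent, with densities bounded above and below by positive constants. Let $x=h_{gt}(y,u)\in\mathbb R^n$. We require two things.

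1. The cube $[0,1]^d$ is divided into finitely many $d$-dimensional polytopes, and on the interior of each, $h_{gt}$ is affine and injective.
2. There is an affine map $\pi:\mathbb R^n\to\mathbb R^m$ with $\pi(h_{gt}(y,u))=y$.

We denote the law of $x$ by $\rho$ and its support by $X$. With a single piece, the data have the affine form $x=Ay+Bu+c$ studied by Guo et al.

### 3.2 Lipschitz CycleCVAE

A model consists of a forward map $g:\mathbb R^n\to\mathbb R^m$, a decoder mean $h:\mathbb R^m\times\mathbb R^r\to\mathbb R^n$, and an encoder

$$q(z|x)=\mathcal N\big(\mu(x),\operatorname{diag}[\sigma(x)]^2\big),\qquad \sigma_j(x)>0.$$

The prior is $\mathcal N(0,I)$, and both cycles use Gaussian likelihoods of variance $\gamma$. Define the reconstruction errors

$$e(x)=\mathbb E_{q(z|x)}|x-h(g(x),z)|^2,\qquad R=\int e\,d\rho .$$

Twice the CycleCVAE objective, less the model-independent term $(n+m)\log(2\pi\gamma)$, is

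$$\mathcal L_\gamma=\frac R\gamma+\sum_{j=1}^r\mathbb E_x\big[\mu_j^2+\sigma_j^2-1-\log\sigma_j^2\big]-2\,\mathbb E_y\log\mathbb E_{z\sim\mathcal N(0,I)}e^{-|y-g(h(y,z))|^2/2\gamma}.\tag{1}$$

All three terms are nonnegative. The last is the loss of the $y\to\hat x\to\hat y$ cycle.

For $L\ge1$ and $\Lambda\in[1,\infty]$, let $\mathcal M(r,L,\Lambda)$ be the set of models in which $g,h,\mu,\sigma$ are $L$-Lipschitz and

$$\sigma_j(x)\le\Lambda\,\sigma_j(x')\qquad\text{for all }x,x'\in X\text{ and all }j.$$

The case $\Lambda=1$ gives the input-independent variances of the affine analysis of Guo et al., where this restriction costs nothing. The case $\Lambda=\infty$ imposes no range restriction. Models may depend on $\gamma$.

Positive constants $c,C$ and the meaning of "small $\gamma$" may depend on the data, $r$ and $L$. Unless stated otherwise, they do not depend on $\Lambda$ or on the model. We write $a\asymp b$ when $a/b$ lies between two positive constants.

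## 4 Formal Analysis

### 4.1 A Guarantee for All Piecewise Affine Data

**Proposition 2.** *For any data satisfying Definition 1 there is an $L_0$ such that the following holds for $r\ge N$, all $\Lambda$, and small $\gamma$. Some model in $\mathcal M(r,L_0,\Lambda)$ has $g=\pi$, linear $\mu$, zero $y$-cycle loss, and*

$$\mathcal L_\gamma\le k\ell+\sum_{i=1}^{d}\max\Big\{\frac{2\ell}{i+2}-2\log\Lambda,\ \log\ell\Big\}+\log\ell+C.\tag{2}$$

*If $N_0:=\dim\operatorname{aff}(X)-m$ is less than $N$, then $r\ge N_0$ suffices, the sum may be stopped at $i=N_0-k$, and the final $\log\ell$ may be omitted.*

Since $g=\pi$, this model satisfies the constraint of Guo et al. that $\hat y=g(x)$ have the same law as $y$. For affine data $N_0=k$, and we recover the cost $k\ell+O(1)$.

The exponents have a simple origin. Given $y$, a set of $k+i-1$ generic linear measurements determines $x$ locally, except near a set of codimension $i$. The next coordinate has to settle that ambiguity. If its noise level is $a$, it fails within distance about $a$ of the exceptional set. This has probability about $a^i$ and causes squared error about $a^2$. Balancing $a^{i+2}$ against $\gamma$ gives $a=\gamma^{1/(i+2)}$.

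### 4.2 Properties of Near-Optimal Models

No nonlinear encoder or alternative forward map can improve on this in general.

**Proposition 3.** *For all $m,k\ge1$ there are data satisfying Definition 1, with $h_{gt}$ continuous and one-to-one outside a null set, for which the following holds. Fix $r$ and $L$, and take any model in $\mathcal M(r,L,\Lambda)$.*

*(a) If $r<m+2k+1$, then $R\ge c$, and so $\mathcal L_\gamma\ge c/\gamma$.*

*(b) For every $r$ and small $\gamma$,*

$$\mathcal L_\gamma\ge k\ell+\sum_{i=1}^{d}\Big(\frac{2\ell}{i+2}-2\log\Lambda\Big)_++(\log\ell-2\log\Lambda)_+-C.\tag{3}$$

We call these the *fork data*, because they are assembled from three-pronged forks. Proposition 3 does not use the constraint on the law of $\hat y$, so the next result holds with or without that constraint.

**Corollary 4.** *Take the fork data, and fix $r\ge N$ and $L\ge L_0$.*

*(a) For fixed $\Lambda<\infty$,*

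$$\inf_{\mathcal M(r,L,\Lambda)}\mathcal L_\gamma=\Big(k+\sum_{i=1}^{m+k}\frac2{i+2}\Big)\ell+\log\ell+O(1).$$

*Every model within a fixed constant of this infimum satisfies, after reordering its latent coordinates and uniformly on $X$,*

$$\sigma_j^2\asymp\gamma\ \ (j\le k),\qquad \sigma_{k+i}^2\asymp\gamma^{2/(i+2)}\ \ (1\le i\le m+k),\qquad \sigma_N^2\asymp1/\ell .$$

*The remaining variances are bounded away from zero. Here the constants also depend on $\Lambda$ and on the allowed excess loss.*

*(b) For $\Lambda=\gamma^{-\beta}$ with $\beta\ge0$,*

$$\inf_{\mathcal M(r,L,\Lambda)}\mathcal L_\gamma=\Big(k+2\sum_{i=1}^{m+k}\Big(\frac1{i+2}-\beta\Big)_+\Big)\ell+O(\log\ell),$$

*uniformly in $\beta$. The coefficient of $\ell$ equals $k$ if and only if $\beta\ge1/3$.*

The fork data are designed to be extremal. Once the forward map is correct, however, the same harmonic sequence appears in the familiar task of restoring signs to magnitudes.

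**Corollary 5.** *Let $(t,v)$ be uniform on $[-1,1]^m\times[0,1]^k$, let $y=(|t_1|,\dots,|t_m|)$, and let $x=(y,t,v)$. Fix $r\ge m+k$, $\Lambda<\infty$ and a sufficiently large $L$. Among models in $\mathcal M(r,L,\Lambda)$ with $g(x)=y$, the infimum of $\mathcal L_\gamma$ is*

$$\Big(k+\sum_{i=1}^m\frac2{i+2}\Big)\ell+O(1).$$

*Every such model within a fixed constant of the infimum has, after reordering, $\sigma_{k+i}^2\asymp\gamma^{2/(i+2)}$ for $1\le i\le m$.*

### 4.3 Practical Implications

First, the rule $r\ge\dim u$ does not survive piecewise affine data. A scalar $u$ can require $m+3$ latent coordinates, even though $x$ determines $u$ almost surely.

Second, counting small posterior variances can overestimate $\dim u$ by an arbitrarily large amount. In Corollary 4(a), only $k$ variances are $O(\gamma)$, yet $m+2k+1$ of them tend to zero. Reading the dimension from the slope of the loss also fails, since that slope is $k+2\log(m+k)+O(1)$. Already for $m=k=1$ the variances have orders $\gamma,\gamma^{2/3},\gamma^{1/2},1/\ell$, and the slope is $13/6$.

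Third, input-dependent variances change the leading term only if their range grows polynomially in $1/\gamma$. A variance network for which $\log\sigma$ has a bounded Lipschitz constant has bounded $\Lambda$, so within our class it gains nothing at this order.

These statements are asymptotic in $\gamma$, with the dimensions and $L$ fixed. They concern optimal losses and latent variances. We make no claim about local minima, about identifying $\pi$ from unpaired data, or about the quality of samples drawn from the prior.

## 5 Conclusion

For piecewise affine surjections and Lipschitz networks, the worst-case implicit bijection uses $m+k+1$ more latent coordinates than the affine theory predicts. When the encoder variances have bounded range, we have determined the order of each additional variance and the optimal loss up to an additive constant. It remains open to compute the optimal coefficient for an arbitrary given data set, and to treat Lipschitz bounds that grow as $\gamma\to0$.

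---

# Supplementary Materials

Section A collects standard facts. Sections B and C prove Propositions 2 and 3, and Section D proves the corollaries.

## A Preliminaries

The support $X$ is a finite union of $d$-dimensional polytopes, which we call *pieces*. The measure $\rho$ is a sum of measures on the pieces, each with density bounded above and below. This has two consequences.

**(F1)** For $x\in X$ and $0<a\le1$, the set $X\cap B(x,a)$ contains a flat $d$-dimensional ball of radius $ca$, and $ca^d\le\rho(B(x,a))\le Ca^d$. To find the flat ball, shrink a piece containing $x$ toward $x$.

**(F2)** If $\Sigma\subset X$ is a fixed finite union of polytopes of dimension at most $d-i$, then $\rho\{x:\operatorname{dist}(x,\Sigma)\le a\}\le Ca^i$ for all $a>0$. For small $a$, cover $\Sigma$ by $Ca^{-(d-i)}$ balls of radius $a$ and use (F1).

We use four classical results.

- **Hoffman's bound** (Hoffman, 1952). For a polytope $Q$ and an affine map $F$, there is an $H$ with the following property. If $Z=Q\cap\{F=0\}$ is nonempty, then $\operatorname{dist}(q,Z)\le H|F(q)|$ for all $q\in Q$. If $Z$ is empty, then $|F|\ge1/H$ on $Q$, by compactness.
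- **Lipschitz extension.** A Lipschitz map from a subset of one Euclidean space to another extends to a Lipschitz map on the whole space.
- **Borsuk–Ulam.** A continuous map from a sphere centered at the origin of a $p$-dimensional normed space into $\mathbb R^{p-1}$ takes equal values at some pair $w,-w$.
- **Vitali covering.** A family of balls of bounded radii in $\mathbb R^n$ has a countable disjoint subfamily whose fivefold enlargements cover the union of the family.

We also fix the target noise levels

$$a_j=\begin{cases}\gamma^{1/2}&j\le k,\\ \gamma^{1/(j-k+2)}&k<j<N,\\ \ell^{-1/2}&j=N,\\ 1&j>N.\end{cases}\tag{4}$$

## B Proof of Proposition 2

We first locate the points near which $s$ generic measurements are ambiguous. We then build a decoder that discards the noisy coordinates one at a time. Finally we choose the variances and bound the loss.

### B.1 Generic Linear Measurements

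For an $N\times n$ matrix $G$, let $G_s$ denote its first $s$ rows, and put $\Pi_s(x)=(\pi(x),G_sx)$.

**Lemma 6.** *For generic $G$ there are $c_0>0$ and sets $\Sigma_s\subset X$, for $k\le s<N$, with the following properties. Each $\Sigma_s$ is a finite union of polytopes of dimension at most $m+2k-s-1$. In particular, $\Sigma_{N-1}$ is empty. With $\delta_s(x)=\min\{1,\operatorname{dist}(x,\Sigma_s)\}$, we have*

$$|\Pi_s(x)-\Pi_s(x')|\ge c_0|x-x'|\tag{5}$$

*whenever $x,x'\in X$ and $|x-x'|\le c_0\delta_s(x)$. For $s=N$, (5) holds for all $x,x'\in X$.*

*Proof.* For each ordered pair of pieces $S,S'$, possibly equal, let

$$A=\{(x,x')\in\operatorname{aff}S\times\operatorname{aff}S':\pi(x)=\pi(x')\},\qquad W=\{x-x':(x,x')\in A\}.$$

Both are affine spaces. Since $\pi$ maps $\operatorname{aff}S$ onto $\mathbb R^m$, we have $\dim A=2d-m=m+2k$. Choose $G$ so that, for every pair, each $G_s$ has maximal rank on the linear span of $W$ and on the direction space of $W$.

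Suppose that $G_s$ vanishes at a nonzero point of $W$. Then $\dim\operatorname{span}W>s$, so $\dim W\ge s$, and $G_s$ maps the direction space of $W$ onto $\mathbb R^s$. Hence $s\le m+2k$, and the equation $G_s(x-x')=0$ has codimension $s$ in $A$.

Let $\Delta$ be the diagonal, and let

$$P=\{(x,x')\in S\times S':\Pi_s(x)=\Pi_s(x')\}.$$

We have shown that $P\not\subset\Delta$ implies $s\le m+2k$ and $\dim P\le m+2k-s$. In that case $P\cap\Delta$ lies in a proper affine subspace of $\operatorname{aff}P$, so its dimension is at most $m+2k-s-1$. Define $\Sigma_s$ as the union of the sets $\{p:(p,p)\in P\}$ over the pairs with $P\not\subset\Delta$.

Let $H\ge1$ be a common Hoffman constant for the maps $\Pi_s(x)-\Pi_s(x')$ on the polytopes $S\times S'$ and for the map $x-x'$ on the polytopes $P$. Put $c_0=1/(4H(1+\operatorname{diam}X))$.

Suppose that $x\in S$ and $x'\in S'$ violate (5), and put $b=|x-x'|>0$. Then $|\Pi_s(x)-\Pi_s(x')|<1/H$, so $P$ is nonempty. It contains a point $(p,p')$ within distance $Hc_0b\le b/4$ of $(x,x')$. Thus $0<|p-p'|\le2b$ and $P\not\subset\Delta$. This is impossible for $s=N$.

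For $s<N$, apply Hoffman's bound on $P$. Either $2b\ge1/H$, or $\operatorname{dist}(p,\Sigma_s)\le2Hb$. In both cases $\delta_s(x)\le3Hb$, so $b>c_0\delta_s(x)$. ∎

Put $N'=\min(N,N_0)$. For generic $G$, the map $\Pi_{N'}$ has a Lipschitz inverse on $\Pi_{N'}(X)$. If $N'=N$, this is Lemma 6. If $N'=N_0$, it holds because $\Pi_{N_0}$ is injective on $\operatorname{aff}X$. Let $\Phi_{N'}$ be a Lipschitz extension of this inverse.

### B.2 The Decoder

The next lemma says that a rough estimate of $x$ can stand in for all measurements after the first $s$.

**Lemma 7.** *For $k\le s<N'$ there is a Lipschitz map $\Phi_s:\mathbb R^n\times\mathbb R^{m+s}\to\mathbb R^n$ such that*

$$\Phi_s(\tilde x,\Pi_s(x))=x\qquad\text{whenever }x\in X\text{ and }|\tilde x-x|\le c_0\delta_s(x)/4.$$

*Proof.* Take two such pairs $(\tilde x,x)$ and $(\tilde x',x')$, and let $\delta=\max\{\delta_s(x),\delta_s(x')\}$. If $|x-x'|\le c_0\delta$, then (5) applies. Otherwise

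$$|\tilde x-\tilde x'|\ge|x-x'|-c_0\delta/2\ge|x-x'|/2.$$

So the prescribed values define a single-valued Lipschitz map, which we extend. ∎

Given $(y,z)$, compute

$$\hat x_{N'}=\Phi_{N'}(y,z_1,\dots,z_{N'}),\qquad \hat x_s=\Phi_s(\hat x_{s+1},y,z_1,\dots,z_s)\quad(s=N'-1,\dots,k).$$

Let $h(y,z)$ be the orthogonal projection of $\hat x_k$ onto the affine space $\pi^{-1}(y)$, and take $g=\pi$. The decoder $h$ is Lipschitz and does not depend on $\gamma$ or $\Lambda$. Since $g(h(y,z))=y$, the $y$-cycle loss is zero.

### B.3 The Encoder

Coordinates $j>N'$ are set to the prior. The first $N'$ coordinates have mean $G_{N'}x$.

Let $\delta(x)=\min_{k\le s<N}\delta_s(x)$, and let $M\ge1$ be a constant chosen below. For $j\le N'$ set

$$\sigma_j(x)=\begin{cases}a_j&j\le k,\\ \min\big\{\Lambda a_j,\ \max\{a_j,\ \delta(x)/(M\sqrt\ell)\}\big\}&k<j<N,\\ 1/(M\sqrt\ell)&j=N.\end{cases}$$

For small $\gamma$, the map $\sigma$ is $1$-Lipschitz, obeys the range restriction, and satisfies $\sigma_1\le\dots\le\sigma_{N'}\le1$. The model therefore lies in $\mathcal M(r,L_0,\Lambda)$ for an $L_0$ that depends only on the data.

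### B.4 Bounding the Loss

Write $z_j=\mu_j(x)+\sigma_j(x)\xi_j$ with $\xi\sim\mathcal N(0,I_{N'})$, and put $\epsilon_s=|\hat x_s-x|$. Let $K\ge1$ bound the Lipschitz constants of all the $\Phi_s$. Then $\epsilon_{N'}\le K\sigma_{N'}|\xi|$, and

$$\epsilon_s\le K\sigma_s|\xi|+K\epsilon_{s+1}\,\mathbf 1\{\epsilon_{s+1}>c_0\delta_s(x)/4\}.\tag{6}$$

To see (6), compare the input of $\Phi_s$ with $(\hat x_{s+1},\Pi_s(x))$ when the indicator vanishes, and with $(x,\Pi_s(x))$ otherwise. In each case the comparison input is mapped to $x$.

Let $j\ge k$ be the smallest index with $\epsilon_j\le2K\sigma_j|\xi|$. For $k\le s<j$, the indicator in (6) must equal one, and $\epsilon_s\le2K\epsilon_{s+1}$. Hence $\epsilon_k\le K'\sigma_j|\xi|$, and if $j>k$ then also $\delta_{j-1}(x)\le K'\sigma_j|\xi|$. Here $K'\ge1$ depends only on $K$, $c_0$ and $N$. It follows that

$$\epsilon_k^2\le K'^2|\xi|^2\Big(\gamma+\sum_{j=k+1}^{N'}\sigma_j^2\,\mathbf 1\{\delta_{j-1}(x)\le K'\sigma_j|\xi|\}\Big).\tag{7}$$

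Choose $M=2K'$. For each $j=k+i$ in the sum, every $x$ falls into at least one of two cases.

*Case 1: $j<N$ and $\sigma_j(x)=a_j$.* Since $\dim\Sigma_{j-1}\le d-i$, (F2) bounds the expected contribution of these points by $Ca_j^{i+2}\,\mathbb E|\xi|^{i+2}\le C\gamma$.

*Case 2: $\sigma_j(x)\le\delta_{j-1}(x)/(M\sqrt\ell)$.* This includes $j=N$, because $\delta_{N-1}\equiv1$. The indicator now forces $|\xi|^2\ge4\ell$. The expected contribution is at most $Ce^{-\ell}\,\mathbb E[|\xi|^2e^{|\xi|^2/4}]\le C\gamma$.

Projecting onto $\pi^{-1}(y)$ does not increase the distance to $x$. Therefore $R\le C\gamma$.

It remains to bound the middle term of (1). The quantities $\mu_j^2+\sigma_j^2$ are bounded. For $j\le k$ we have $-\log\sigma_j^2=\ell$, and for $j=N$ we have $-\log\sigma_N^2=\log\ell+2\log M$. For $j=k+i<N$,

$$\sigma_j(x)\ge\frac{\delta(x)}M\min\{\Lambda a_j,\ell^{-1/2}\}.$$

Every $\Sigma_s$ has dimension at most $d-1$, so $\mathbb E\log(1/\delta)<\infty$ by (F2). Thus

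$$\mathbb E[-\log\sigma_{k+i}^2]\le\max\Big\{\frac{2\ell}{i+2}-2\log\Lambda,\ \log\ell\Big\}+C.$$

Summing over $j\le N'$ proves both forms of Proposition 2. ∎

## C Proof of Proposition 3

We construct the fork data, show that two points with equal codes force reconstruction error nearby, and then find many such pairs at every scale. If $r<N$, we first pad the model to $N$ latent coordinates with prior coordinates that the decoder ignores. This changes neither $R$ nor $\mathcal L_\gamma$.

### C.1 The Fork Data

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. The fork $T$ is the union of the three rays $\{\lambda\mathbf e_i:\lambda\ge0\}$. Put

$$F=\Big\{(x_0,\dots,x_d)\in T^{d+1}:\ \sum_j|x_j|_1=1\Big\}.$$

This is the join of $d+1$ three-point sets. For $\iota\in\{1,2,3\}^{d+1}$, define an injective affine map on $[0,1]^d$ by

$$f_\iota(\lambda_1,\dots,\lambda_d)=(\lambda_0\mathbf e_{\iota_0},\dots,\lambda_d\mathbf e_{\iota_d}),\qquad\lambda_0=1-\sum_{j\ge1}\lambda_j .$$

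Here $\lambda_0$ may be negative. The images of these maps cover $F$. For $1\le j\le m$, let $\pi(x)_j$ be the sum of the three coordinates in block $j$. Then $\pi(f_\iota(\lambda))=(\lambda_1,\dots,\lambda_m)$.

We now join the maps $f_\iota$ into one continuous $h_{gt}$. Let $(y,u)$ be uniform on $[0,1]^d$. Choose disjoint closed intervals $I_\iota\subset[0,1]$ of positive length, the first containing $0$ and the last containing $1$. On the slab $\{u_k\in I_\iota\}$, let $h_{gt}$ be $f_\iota$ applied to $(y,u)$, after the increasing affine rescaling of $I_\iota$ onto $[0,1]$.

Triangulate the cube so that each slab, and the middle cross-section of each gap between slabs, is a subcomplex. For each vertex $v$ outside the slabs, add a new ambient coordinate with unit vector $\mathbf e_v$, and set $h_{gt}(v)=\mathbf e_v$. Extend $\pi$ linearly by letting $\pi(\mathbf e_v)$ be the $y$-component of $v$. Extend $h_{gt}$ affinely over every simplex.

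The map $h_{gt}$ is continuous, and $\pi(h_{gt}(y,u))=y$. Each simplex meets at most one slab, so the images of its vertices are affinely independent. Hence Definition 1 holds, with $F\subset X$.

Finally, $h_{gt}$ is one-to-one outside a null set. For a point of a gap, the new coordinates reveal the gap and the barycentric weights of the outside vertices. Any remaining weight sits at a point on one of the two adjacent slab faces. The block sums recover that point, and $\lambda_d\in\{0,1\}$ identifies the face. For a point of a slab, the image determines $\iota$ and $\lambda$ unless some $\lambda_j$ vanishes.

### C.2 The Cost of One Collision

The following lemma holds for any data satisfying Definition 1. We write $\mu_J$ for the coordinates of $\mu$ indexed by $J$.

**Lemma 8.** *There is a constant $\varepsilon\in(0,1/8]$ with the following property. Let $x,x'\in X$ and $b=|x-x'|>0$, and put $U=X\cap(B(x,\varepsilon b)\cup B(x',\varepsilon b))$. Suppose that, for some index set $J$ and some $\theta\in(0,1]$,*

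$$g(x)=g(x'),\qquad\mu_J(x)=\mu_J(x'),\qquad\sigma_j\ge\theta b\text{ on }U\text{ for all }j\notin J.$$

*Then $\int_Ue\,d\rho\ge c\,b^{d+2}\exp(-C/\theta^2)$.*

*Proof.* Fix $v\in X\cap B(x,\varepsilon b)$ and $v'\in X\cap B(x',\varepsilon b)$. We couple $z\sim q(\cdot|v)$ and $z'\sim q(\cdot|v')$, independently across coordinates. In each coordinate, the two means differ by at most $2Lb$, and so do the two standard deviations.

Suppose that the standard deviations $s\le s'$ in some coordinate are both at least $\eta b$, where $0<\eta\le1$. On the interval of radius $s$ around the mean of the narrower Gaussian, both densities are at least

$$\frac1{\sqrt{2\pi}\,s'}\exp\big(-(1+2L/\eta)^2/2\big).$$

Also $s/s'\ge(1+2L/\eta)^{-1}$. So this coordinate can be coupled to agree with probability at least $c\exp(-C/\eta^2)$. We use this with $\eta=\theta$ for $j\notin J$. We use it with $\eta=\varepsilon$ for those $j\in J$ whose standard deviations are both at least $\varepsilon b$.

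For the other $j\in J$, both standard deviations are at most $(2L+1)b$. Draw $z_j$ and $z_j'$ independently. With probability at least $c$, each lies within $\varepsilon b$ of its own mean. Since $\mu_j(x)=\mu_j(x')$, we then have $|z_j-z_j'|\le2(L+1)\varepsilon b$.

Moreover $|g(v)-g(v')|\le2L\varepsilon b$. Hence, with probability at least $p=c\exp(-C/\theta^2)$,

$$|h(g(v),z)-h(g(v'),z')|\le L\big(2L+2\sqrt r(L+1)\big)\varepsilon b.$$

Fix $\varepsilon$ so that the right side is at most $b/4$ and $\varepsilon\operatorname{diam}X\le1$. Since $|v-v'|\ge3b/4$, the two reconstruction distances sum to at least $b/2$ on this event. Therefore

$$e(v)+e(v')\ge pb^2/8.$$

This holds for all $v$ and $v'$, so $e\ge pb^2/16$ throughout at least one of the two balls. By (F1), that ball has mass at least $cb^d$. ∎

### C.3 Collisions at Every Scale

Put $\tau_j=\min\{1,\min_X\sigma_j\}$, and order the latent coordinates so that $\tau_1\le\tau_2\le\cdots$. Let $t(x)$ be the $k$-th smallest of the numbers $\min\{1,\sigma_j(x)\}$. Note that $t(x)\ge\tau_k$.

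**Lemma 9.** *On the fork data, every model in $\mathcal M(r,L,\infty)$ satisfies*

$$R\ge c\,\mathbb E[t(x)^2],\tag{8}$$

$$R\ge c\,\tau_{k+i}^{\,i+2}\qquad(1\le i\le d),\tag{9}$$

$$R\ge c\exp(-C/\tau_N^2).\tag{10}$$

*Inequality (8) holds for all data satisfying Definition 1.*

*Proof of (8).* Fix $x\in X$, and put $a=t(x)/(10L)$. Let $J$ index the $k-1$ smallest standard deviations at $x$. By (F1), $X\cap B(x,a/2)$ contains a flat $d$-ball of radius $ca$. The map $(g,\mu_J)$ takes values in $\mathbb R^{d-1}$, so it identifies two opposite points on the boundary of this ball. Their distance $b$ satisfies $ca\le b\le a$.

For $j\notin J$ we have $\sigma_j\ge t(x)-La\ge b$ on $X\cap B(x,a)$. The function $t$ is $L$-Lipschitz, so $t\le15La$ on $X\cap B(x,5a)$. Lemma 8 with $\theta=1$ and (F1) now give

$$\int_{B(x,a)}e\,d\rho\ge ca^{d+2}\ge c'\int_{B(x,5a)}t^2\,d\rho.$$

Sum this over a disjoint Vitali subfamily of the balls $B(x,t(x)/(10L))$.

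*Proof of (9).* Give the plane $V=\{w\in\mathbb R^3:w_1+w_2+w_3=0\}$ the norm $\|w\|=\max_jw_j-\min_jw_j$. Define a continuous map $\varphi:V\to T$ by

$$\varphi(w)_j=\Big(w_j-\max_{j'\ne j}w_{j'}\Big)_+ .$$

Thus $\varphi(w)$ records the gap between the two largest entries of $w$, at the position of the largest. Likewise $\varphi(-w)$ records the gap between the two smallest entries, at the position of the smallest. Consequently

$$|\varphi(w)-\varphi(-w)|_1=|\varphi(w)|_1+|\varphi(-w)|_1=\|w\|.\tag{11}$$

Fix $i$. Let $J=\{1,\dots,k+i-1\}$ and $a=\tau_{k+i}/(4d)$. Take $p=(p_{i+1},\dots,p_d)\in[\frac1{4d},\frac1{2d}]^{d-i}$. For

$$\omega=(w^1,\dots,w^i,s_{i+1},\dots,s_d)\in V^i\times\mathbb R^{d-i},\qquad\|\omega\|:=\sum_j\|w^j\|+\sum_j|s_j|\le a,$$

define

$$\psi_p(\omega)=\big(\lambda_0\mathbf e_1,\ \varphi(w^1),\dots,\varphi(w^i),\ (p_{i+1}+s_{i+1})\mathbf e_1,\dots,(p_d+s_d)\mathbf e_1\big),$$

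where $\lambda_0$ makes all coordinates sum to one. We have $p_j+s_j\ge0$ and $\lambda_0\ge1/2-a>0$, so $\psi_p(\omega)\in F$. When $\|\omega\|=a$, (11) gives

$$|\psi_p(\omega)-\psi_p(0)|_1\le2a,\qquad|\psi_p(\omega)-\psi_p(-\omega)|_1\ge a.$$

The space of $\omega$ has dimension $d+i$, and $(g,\mu_J)$ takes values in $\mathbb R^{d+i-1}$. By Borsuk–Ulam, $(g,\mu_J)$ identifies $\psi_p(\omega)$ and $\psi_p(-\omega)$ for some $\omega$ of norm $a$. The Euclidean distance $b$ between these points satisfies $ca\le b\le4a\le\tau_{k+i}$. Lemma 8 with $\theta=1$ yields

$$\int_{B(\psi_p(0),3a)}e\,d\rho\ge ca^{d+2}.$$

Let $p$ range over a grid of spacing $7a$. This gives at least $ca^{-(d-i)}$ disjoint balls, so $R\ge ca^{i+2}$.

*Proof of (10).* This step is the classical van Kampen–Flores argument. Let $J=\{1,\dots,N-1\}$, so that $f=(g,\mu_J)$ takes values in $\mathbb R^{2d}$. On the sphere $\sum_j\|w^j\|=2$ in $V^{d+1}$, put

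$$\Psi(w)=(\varphi(w^0),\dots,\varphi(w^d)),\qquad\nu(w)=|\Psi(w)|_1.$$

If $\nu>0$, then $\Psi/\nu\in F$. Consider the map

$$w\mapsto\big(\nu\,f(\Psi/\nu),\ \nu\big)\in\mathbb R^{2d+1},$$

set to zero where $\nu=0$. It is continuous because $f$ is bounded on $F$. Since $\dim V^{d+1}=2d+2$, it takes equal values at some $w$ and $-w$.

By (11), $\nu(w)+\nu(-w)=2$, so both equal one. Hence $\Psi(w)$ and $\Psi(-w)$ are points of $F$ with the same image under $f$. Their $\ell_1$ distance is $2$, so their Euclidean distance lies in $[c,2]$. Lemma 8 with $\theta=\tau_N/2$ gives (10). ∎

### C.4 From Collisions to the Loss

If the original model has $r<N$, then $\tau_N=1$ after padding. Inequality (10) gives $R\ge c$, which is part (a).

For part (b), put $\lambda=\max\{1,R/\gamma\}$. If $\lambda>\gamma^{-1/2}$, then $\mathcal L_\gamma>\gamma^{-1/2}$, which exceeds the right side of (3) for small $\gamma$. Otherwise $R\le\gamma^{1/2}$, and Lemma 9 implies

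$$\mathbb E[t^2]\le C\lambda\gamma,\qquad\tau_j\le C\lambda a_j\quad\text{for all }j,\tag{12}$$

with $a_j$ as in (4). For $j\le k$, this uses $\tau_j\le t(x)$.

For every $\sigma>0$ we have $\sigma^2-1-\log\sigma^2\ge-2\log\min\{1,\sigma\}-1$. At each $x$, the $k$ smallest of the numbers $\min\{1,\sigma_j(x)\}$ are at most $t(x)$. The $j$-th smallest is at most $\min\{1,\Lambda\tau_j\}$, because each of the first $j$ coordinates obeys this bound. Dropping the other nonnegative terms of (1), we obtain

$$\mathcal L_\gamma\ge\lambda+k\,\mathbb E\log\frac1{t^2}+\sum_{j=k+1}^N\Big(2\log\frac1{\Lambda\tau_j}\Big)_+-C.$$

Jensen's inequality and (12) give

$$\mathcal L_\gamma\ge k\ell+\sum_{j=k+1}^N\Big(2\log\frac1{\Lambda a_j}\Big)_++\lambda-C\log\lambda-C.$$

The function $\lambda-C\log\lambda$ is bounded below on $[1,\infty)$. Substituting (4) proves (3). ∎

## D Proofs of the Corollaries

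### D.1 Proof of Corollary 4

For fixed $\Lambda$ and small $\gamma$, the right sides of (2) and (3) both equal $\sum_{j\le N}2\log(1/a_j)+O(1)$. This is the value claimed in (a). For arbitrary $\Lambda$ they differ by at most $(d+1)\log\ell+C$, which proves (b).

Now fix $\Lambda$, and take a model within a constant of the infimum. Its loss is $O(\ell)$, so (12) applies. Since $\min\{1,\sigma_j(x)\}\le\Lambda\tau_j$,

$$C\ \ge\ \mathcal L_\gamma-\sum_{j=1}^r2\log\frac1{a_j}\ \ge\ \lambda+\sum_{j=1}^r2\log\frac{a_j}{\tau_j}-C.$$

By (12), each summand on the right is at least $-2\log(C\lambda)$. It follows first that $\lambda$ is bounded, and then that each summand is bounded above and below. Hence $\tau_j\asymp a_j$ for every $j$.

For $j\le N$ and small $\gamma$ we have $\tau_j<1$, so $\tau_j\le\sigma_j(x)\le\Lambda\tau_j$ on $X$. For $j>N$ we have $\sigma_j\ge\tau_j\ge c$. ∎

### D.2 Proof of Corollary 5

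These data satisfy Definition 1. Divide the range of $u_1$ into $2^m$ equal intervals. The interval containing $u_1$ selects the signs of $t$, the rescaled position within it gives $v_1$, and $v_j=u_j$ for $j>1$. Here $N_0=m+k<N$, so Proposition 2 gives the upper bound.

For the lower bound, (8) holds as before. We check (9) for $1\le i\le m$. Let $J=\{1,\dots,k+i-1\}$ and $a=\tau_{k+i}/4$. Choose a center with

$$t_1=\dots=t_i=0,\qquad t_{i+1},\dots,t_m\in[-1,1],\qquad v\in[1/4,3/4]^k.$$

Consider the sphere of radius $a$ around it in the $k+i$ variables $(t_1,\dots,t_i,v)$. Opposite points of this sphere give data points at distance $2a$ with the same $y$, and hence the same value of $g$. By Borsuk–Ulam, $\mu_J$ also agrees on one such pair.

Lemma 8 with $\theta=1$ shows that the ball of radius $3a$ around the central data point contributes at least $ca^{d+2}$ to $R$. A grid of spacing $7a$ supplies $ca^{-(d-i)}$ disjoint such balls, which proves (9).

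Thus (12) holds with $a_j$ redefined to be $1$ for $j>m+k$. The arguments of Sections C.4 and D.1 then give the stated loss and variances. ∎
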